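\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Critical Weights of Infinite Horizon Mean-Field Linear Quadratic Control Problems with Jumps and the Related Finite Population Systems}
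\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the critical weight $\kappa_\infty$ of an infinite horizon mean-field linear quadratic control problem with jumps, that is, the supremum of the exponents $K$ for which the cost weighted by $e^{2Ks}$ can be kept uniformly finite. We compare it with the critical weight $\kappa_N$ of the centralized problem for $N\ge2$ agents. The coefficients are bounded and deterministic, and the cost is uniformly positive definite.

For constant coefficients and finite $\kappa_\infty$, either $\kappa_N-\kappa_\infty=O(1/N)$, or $\kappa_\infty-\kappa_N\sim cN^{-r}$ with $c>0$ and a rational $r\in(0,1)$. Every such $r$ occurs in some dimension. The smallest $r$ in state dimension $n$ is exactly $1/\nu_n$, where $\nu_n=4n-2$ for $n\le4$ and $\nu_n=3\cdot2^{n-3}+2n$ for $n\ge4$. In the same setting, the value function blows up at $\kappa_\infty$ with rational exponents, whose sharp upper bound is $3\cdot2^{n-2}+2n-1$ for $n\ge2$.

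For time-varying coefficients we still have $\liminf\kappa_N\ge\kappa_\infty$, but the convergence may be arbitrarily slow, and it may fail. We construct a smooth periodic planar system for which every finite population is stabilizable at every rate, although the mean-field limit is not stabilizable.
\end{abstract}

\noindent\textbf{Keywords:} infinite horizon, mean-field SDE with jumps, linear quadratic, stabilizability, finite population, critical exponent

\noindent\textbf{AMS Mathematics Subject Classification.} 93E20, 49N10, 93E15, 49N80

\section{Introduction}

This paper is concerned with the largest exponential weight that an infinite horizon mean-field linear quadratic (LQ, for short) problem can carry. We use the framework of Wei, Xu and Yu \cite{WXY}. On a complete probability space, let $W=(W_1,\dots,W_d)$, $d\ge1$, be a Brownian motion. Let $\widetilde\mu_1,\dots,\widetilde\mu_l$ be compensated Poisson random measures on $\R^+\times E$ with $\sigma$-finite intensities $\rho_j(\mathrm de)\,\mathrm ds$. These noises are mutually independent, and $\mathbb F=\{\mathcal F_t\}$ is their augmented filtration.

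We collect the state and the control in one vector $z(s)=(x(s-),u(s))\in\R^n\times\R^m$. The state equation is the mean-field stochastic differential equation (MF-SDE, for short)
\begin{equation}\label{state}
\left\{\begin{aligned}
&\mathrm dx(s)=\big(F(s)z(s)+\bar F(s)\E[z(s)]\big)\dd s+\sum_{k=1}^d\big(C_k(s)z(s)+\bar C_k(s)\E[z(s)]\big)\dd W_k(s)\\
&\qquad\qquad+\sum_{j=1}^l\int_E\big(M_j(s,e)z(s)+\bar M_j(s,e)\E[z(s)]\big)\,\widetilde\mu_j(\mathrm ds,\mathrm de),\quad s\ge t,\\
&x(t)=\xi\in L^2_{\mathcal F_t}(\Omega;\R^n).
\end{aligned}\right.
\end{equation}
The controls are predictable and locally square integrable. For $K\in\R$, the cost is
\begin{equation}\label{cost}
J^K(t,\xi;u(\cdot))=\int_t^\infty e^{2K(s-t)}\,\E\Big[\langle Q(s)z(s),z(s)\rangle+\langle\bar Q(s)\E[z(s)],\E[z(s)]\rangle\Big]\dd s .
\end{equation}
Throughout the paper the coefficients are bounded and deterministic, and $Q$ and $Q+\bar Q$ are uniformly positive definite.

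\smallskip
\textbf{Problem (MF-LQ).} Minimize \eqref{cost} subject to \eqref{state}. The infimum is denoted by $V_\infty^K(t,\xi)\in[0,\infty]$.

\smallskip
Equation \eqref{state} is a model for a large population. For $N\ge2$, let agent $i$ have state $X_i$ and control $U_i$, and put $Z_i(s)=(X_i(s-),U_i(s))$ and $\bar Z=\frac1N\sum_iZ_i$. Agent $i$ follows \eqref{state}, driven by its own independent copy of the noises, with $(z,\E[z])$ replaced by $(Z_i,\bar Z)$. Its cost is \eqref{cost} with the same replacement.

\smallskip
\textbf{Problem ($N$-LQ).} Given $\xi\in(\R^n)^N$, minimize the average of the $N$ costs over controls that are predictable for the joint filtration. The infimum is denoted by $V_N^K(t,\xi)$.

\smallskip
For $2\le N\le\infty$, we call
\begin{equation}\label{kappa}
\kappa_N:=\sup\big\{K:\ \text{there is $C$ with }V_N^K(t,\xi)\le C\,\E|\xi|^2\text{ for all }(t,\xi)\big\}\in(-\infty,\infty]
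\end{equation}
the \emph{critical weight}. It does not depend on $Q,\bar Q$. It is the best mean-square decay rate that control can produce, and the system is stabilizable when $\kappa_N>0$.

The parameter $K$ plays a central role in \cite{WY,WXY}. In \cite{WXY} the problem is studied below an explicit dissipation constant $\kappa\le\kappa_\infty$. We ask two questions about the true end of the range. What happens to the problem as $K$ reaches $\kappa_\infty$? Does the mean-field model predict the right range of $K$ for the population that it stands for?

The existence of a critical discount under multiplicative noise is classical; see \cite{AKG,WW76}. For constant coefficients, stabilizability has been characterized by Riccati equations and matrix inequalities in \cite{RZ,SY}, and for mean-field systems in \cite{HLY,SYZ}. Finite populations have been compared with their limits in \cite{CLT,HY,MP,WZ}, among other works. In the LQ models one finds errors of order $1/N$ for a fixed horizon, or for a fixed weight under stability assumptions. For Markov decision processes, \cite{MP} obtains a rate that depends on the discount. To our knowledge, these works do not treat the convergence of the critical weight itself, nor the order of the singularity at that weight. Our contributions are the following.

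The first is a classification of the convergence of $\kappa_N$ for constant coefficients and $\kappa_\infty<\infty$ (Theorems \ref{Th-N} and \ref{Th-sharp}). For large $N$,
\begin{equation}\label{nu}
\kappa_\infty-CN^{-1/\nu_n}\le\kappa_N\le\kappa_\infty+CN^{-1},\qquad
\nu_n:=\begin{cases}4n-2,&n\le4,\\ 3\cdot2^{n-3}+2n,&n\ge4.\end{cases}
\end{equation}
The exponent $\nu_n$ is attained for every $n$, with suitable numbers of controls and noises. Unless the error is $O(1/N)$, it is asymptotic to a multiple of $N^{-r}$ with $r\in(0,1)$ rational, and every such $r$ occurs in some dimension. For instance, there is a system of dimension $10$ for which Problem ($N$-LQ) at $K=\kappa_\infty-\e$ has an infinite value at some initial state for all large $N$ below $c\,\e^{-404}$. Exponential dependence on $n$ already occurs when the only interaction is a rank one term in the drift.

The second, under the same assumptions, is the form of the singularity at $\kappa_\infty$ (Theorems \ref{Th-value} and \ref{Th-sharp}). In suitable fixed bases, the value function is comparable to a diagonal form whose entries are rational powers of $\kappa_\infty-K$. For $n\ge2$, the largest possible order of blow-up is $3\cdot2^{n-2}+2n-1$. The same exponents give the growth of the finite horizon value at $K=\kappa_\infty$.

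The third concerns time-varying coefficients, which are the setting of \cite{WXY}. The inequality $\liminf\kappa_N\ge\kappa_\infty$ remains true. However, even for smooth periodic coefficients and $n=2$, the convergence can be slower than any given sequence, and one can have $\kappa_\infty<0$ while $\kappa_N=\infty$ for every finite $N\ge2$ (Theorem \ref{Th-periodic}).

The main difficulty is that $\kappa_\infty$ need not be attained by any feedback. It may be approached only by gains that diverge on many different scales, so eigenvalue perturbation does not apply. We prove instead that every system has either a direction that can be actuated without noise, or a subspace on which some feedback is nonexpansive at the critical weight. We then estimate sharply the price of removing such a direction or subspace.

Several of our tools come from elsewhere. The separation into mean and fluctuation is due to Yong \cite{Yong}, and high gain feedback for multiplicative noise goes back to Willems and Willems \cite{WW76,WW83}. The square root in Lemma \ref{Le-free} is the one familiar from error bounds for matrix inequalities \cite{Sturm}. Our examples realize, inside control systems, Khachiyan's repeated squaring (see \cite{PT}) and the geometric mean constraints of \cite{AGS}.

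The positivity that we assume is stronger than Condition (PD) of \cite{WXY}, which allows a semidefinite state weight. When $\kappa_\infty=\infty$, we prove $\kappa_N\to\infty$ but give no rate.

The paper is organized as follows. Section 2 contains the notation and the basic LQ facts. Section 3 treats constant coefficients and ends with the examples that prove sharpness. Section 4 treats time-varying coefficients.

\section{Preliminaries}

We identify a symmetric matrix $P\in\mathbb S^n$ with the quadratic form $P[x]=\langle Px,x\rangle$, and inequalities between matrices are inequalities between forms. The operator norm is $\|\cdot\|$. The letters $c,C$ denote positive constants that may depend on the system and on the cost, but not on $N$, $\e$ or $T$. We write $f\asymp g$ if $cg\le f\le Cg$.

As in \cite{WXY}, we put $\Gamma^1=\Gamma$ and $\Gamma^2=\Gamma+\bar\Gamma$ for each coefficient $\Gamma=F,C_k,M_j,Q$. The following assumption is always in force.

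\medskip
\noindent\textbf{Assumption (H).} The functions $F,\bar F,C_k,\bar C_k$ belong to $L^\infty(0,\infty;\R^{n\times(n+m)})$, and $M_j,\bar M_j$ belong to $L^\infty(0,\infty;L^2(\rho_j;\R^{n\times(n+m)}))$. Moreover, $Q,\bar Q\in L^\infty(0,\infty;\mathbb S^{n+m})$ and $Q^1,Q^2\ge cI$.

\subsection{Quadratic forms along the mean-field and the $N$-agent systems}

We treat all $2\le N\le\infty$ together, and set
$$\delta:=1/N,\qquad\theta:=1-\delta .$$
For $N=\infty$, let $z^{(1)}=z-\E[z]$, $z^{(2)}=\E[z]$ and $\E_N=\E$. For finite $N$, let $z^{(1)}=Z_i-\bar Z$ and $z^{(2)}=\bar Z$, and let $\E_N$ be the expectation followed by the average over $i$. We define $x^{(\iota)}$ and $u^{(\iota)}$ in the same way. In both cases the running cost is $\sum_{\iota=1}^2\E_NQ^\iota[z^{(\iota)}]$.

For $P\in\mathbb S^n$ and $z=(x,u)$, put
$$
\cD^\iota_K(P)[z]:=2\langle Px,F^\iota z+Kx\rangle,\qquad
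\Pi^\iota(P)[z]:=\sum_kP[C_k^\iota z]+\sum_j\int_EP[M^\iota_j(e)z]\,\rho_j(\mathrm de).
$$
For a pair $P_1,P_2:[0,\infty)\to\mathbb S^n$ of locally absolutely continuous functions, put
\begin{equation}\label{H}
\cH^\iota_{K,\delta}[z]:=\dot P_\iota[x]+\cD^\iota_K(P_\iota)[z]+\Pi^\iota(\theta P_1+\delta P_2)[z],\qquad
\Phi(s):=\sum_{\iota=1}^2\E_NP_\iota(s)[x^{(\iota)}(s)].
\end{equation}

\begin{lemma}\label{Le-Ito}
For $2\le N\le\infty$, every control and every $T\ge t$,
\begin{equation}\label{Ito}
e^{2K(T-t)}\Phi(T)-\Phi(t)=\int_t^Te^{2K(s-t)}\sum_{\iota=1}^2\E_N\cH^\iota_{K,\delta}[z^{(\iota)}(s)]\dd s .
\end{equation}
\end{lemma}

\begin{proof}
We apply It\^o's formula. The drift of $x^{(\iota)}$ is $F^\iota z^{(\iota)}$, which gives the first two terms of $\cH^\iota_{K,\delta}$. For finite $N$, the form
\begin{equation}\label{sym}
\frac1N\sum_{i=1}^NP_1[X_i-\bar X]+P_2[\bar X]
\end{equation}
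has diagonal blocks $\frac1N(\theta P_1+\delta P_2)$. The noises of different agents are independent, so only these blocks enter the second order term. The coefficient of the $k$-th Brownian motion of agent $i$ is $C^1_k(Z_i-\bar Z)+C^2_k\bar Z$, and the jump coefficients have the same form. The mixed products vanish after summation over $i$, and we get the third term. For $N=\infty$, only $x^{(1)}$ carries noise, and the mixed products have zero expectation.
\end{proof}

\begin{definition}
An \emph{obstruction} at $(K,\delta)$ is a bounded pair $P_1(\cdot),P_2(\cdot)\ge0$, not identically zero, such that $\cH^1_{K,\delta}\ge0$ and $\cH^2_{K,\delta}\ge0$ for almost all $s$.
\end{definition}

\begin{lemma}\label{Le-obs}
If there is an obstruction at $(K,1/N)$, then $V^K_N(t,\xi)=\infty$ for some $(t,\xi)$. In particular, $\kappa_N\le K$.
\end{lemma}

\begin{proof}
Choose $t>0$ and $\xi$ with $\Phi(t)>0$. By \eqref{Ito}, $e^{2K(s-t)}\Phi(s)\ge\Phi(t)$ for every control and all $s\ge t$. Since $\Phi$ is at most a constant times the running cost, the cost is infinite.
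\end{proof}

Consider now the Riccati equations
\begin{equation}\label{Ric}
\min_{u\in\R^m}\big(\cH^\iota_{K,0}+Q^\iota\big)[(x,u)]=0,\qquad x\in\R^n,\quad\iota=1,2 .
\end{equation}
The mean-field part of the next statement is standard; compare \cite{Yong,HLY,TM}.

\begin{proposition}\label{Pr-Ric}
{\rm(i)} If $K<\kappa_\infty$, then \eqref{Ric} has a bounded solution $P_1,P_2\ge0$ on $[0,\infty)$.

{\rm(ii)} Let $K\in\R$, and let $P_1,P_2\ge0$ be a bounded solution of \eqref{Ric}. Then $V^K_\infty(t,\xi)=\Phi(t)$. Moreover, there is $C_0$, independent of $K$ and $N$, such that if $\eta:=C_0N^{-1}\sup_s(\|P_1(s)\|+\|P_2(s)\|)<1$, then
$$\frac{\Phi(t)}{1+\eta}\le V^K_N(t,\xi)\le\frac{\Phi(t)}{1-\eta}.$$

{\rm(iii)} $\liminf_{N\to\infty}\kappa_N\ge\kappa_\infty$.
\end{proposition}

\begin{proof}
(i) Solve \eqref{Ric} backward from $P^T_\iota(T)=0$. The equations are locally Lipschitz near nonnegative pairs. As long as the solution exists, \eqref{Ito} identifies $\Phi(t)$ with the optimal cost on $[t,T]$. Testing with deterministic $\xi$, and with centered $\xi$ when $t>0$, gives $0\le P^T_\iota(t)\le CI$, with $C$ from \eqref{kappa}. So the solution exists on $[0,T]$. It increases with $T$, and by dominated convergence its limit solves \eqref{Ric}.

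(ii) We have $\cH^\iota_{K,\delta}-\cH^\iota_{K,0}=\delta\,\Pi^\iota(P_2-P_1)$. For a suitable $C_0$, this form lies between $-\eta Q^\iota$ and $\eta Q^\iota$. Hence $\cH^\iota_{K,\delta}\ge-(1+\eta)Q^\iota$. A control with finite cost satisfies $\liminf_{T\to\infty}e^{2KT}\Phi(T)=0$, so \eqref{Ito} gives the lower bound.

The minimum in \eqref{Ric} is attained at $u=\Theta_\iota(s)x$ with $\Theta_\iota$ bounded. Under the feedback $u=\Theta_1x^{(1)}+\Theta_2x^{(2)}$, we have $\cH^\iota_{K,\delta}[z^{(\iota)}]\le-(1-\eta)Q^\iota[z^{(\iota)}]$. Now \eqref{Ito} and $\Phi(T)\ge0$ give the upper bound. The argument includes $N=\infty$, where $\eta=0$.

(iii) follows from (i) and (ii).
\end{proof}

\subsection{Systems with constant coefficients and without mean-field terms}

Suppose that the coefficients are constant. The entries of $M_j$ and $\bar M_j$ span a finite dimensional subspace of $L^2(\rho_j)$, and we expand them in an orthonormal basis of it. All the noise in \eqref{state} is then carried by finitely many orthogonal square integrable martingales $w_k$ with $\langle w_k\rangle_s=s$.

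The following description is convenient for taking quotients. A \emph{system} $\cS$ consists of Euclidean spaces $\cX,\cZ$ and linear maps $\pi,F,G_k:\cZ\to\cX$, where $\pi$ is onto. Its dimension is $\dim\cX$. A \emph{trajectory} from $\xi\in\cX$ is a predictable, locally square integrable, $\cZ$-valued process $z$ such that
$$\mathrm dx=Fz\dd s+\sum_kG_kz\dd w_k,\qquad x(0)=\xi,\qquad \pi z=x\quad\text{a.e.}$$
A splitting $\cZ\cong\cX\times\ker\pi$ turns this into an ordinary controlled equation. We put
$$\Pi(P)[z]:=\sum_kP[G_kz],\qquad\cL_K(P)[z]:=2\langle P\pi z,Fz+K\pi z\rangle+\Pi(P)[z].$$
We write $z\in L^{2,K}$ if $\E\int_0^\infty e^{2Ks}|z|^2\dd s<\infty$. For such a trajectory and every symmetric $P$, It\^o's formula gives
\begin{equation}\label{Ito2}
P[\xi]+\E\int_0^\infty e^{2Ks}\cL_K(P)[z(s)]\dd s=0 .
\end{equation}
The next lemma is essentially known \cite{RZ,SY}. We include its short proof.

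\begin{lemma}\label{Le-LQ}
There is $\kappa(\cS)\in(-\infty,\infty]$ such that the following are equivalent:
\begin{itemize}
\item[\rm(a)] $K<\kappa(\cS)$;
\item[\rm(b)] every $\xi$ has a trajectory in $L^{2,K}$;
\item[\rm(c)] there is no nonzero $P\ge0$ with $\cL_K(P)\ge0$.
\end{itemize}
For such $K$ and a form $Q\ge0$ on $\cZ$, the infimum of $\E\int_0^\infty e^{2Ks}Q[z]\dd s$ over the $L^{2,K}$ trajectories from $\xi$ is a quadratic form $\bP(\cS,K,Q)[\xi]$. It is the largest symmetric solution of
\begin{equation}\label{LMI}
\cL_K(P)+Q\ge0 .
\end{equation}
If $Q>0$, it is positive definite and satisfies $\min_{\pi z=x}(\cL_K(P)+Q)[z]=0$ for all $x$.
\end{lemma}

\begin{proof}
By \eqref{Ito2}, (b) implies (c), and every solution of \eqref{LMI} lies below the infimum.

Assume (c), and let $Q>0$. As in Proposition \ref{Pr-Ric}, the optimal cost on $[0,T]$ is a nondecreasing form $P(T)$ with $\dot P(T)[x]=\min_{\pi z=x}(\cL_K(P(T))+Q)[z]$. So $P(T)$ solves \eqref{LMI}. If it were unbounded, a limit point of $P(T)/\|P(T)\|$ would contradict (c). Hence it converges to an equilibrium $P$. The minimizing feedback for $P$ has cost at most $P[\xi]$. This proves (b), and shows that $P[\xi]$ is the infimum and is attained. In particular $P>0$.

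For $Q\ge0$, the infimum is the decreasing limit of $\bP(\cS,K,Q+\tau I)$ as $\tau\downarrow0$, so it solves \eqref{LMI}. Finally, the set of $K$ satisfying (c) is open by compactness, and (b) shows that it is nonempty and contains every number below any of its elements.
\end{proof}

The form $\bP(\cS,K,Q)$ is nondecreasing and positively homogeneous in $Q$. For a subspace $\cV\subset\cX$, the \emph{quotient} $\cS/\cV$ has the same space $\cZ$, and its maps are $\pi,F,G_k$ followed by the projection onto $\cX/\cV\cong\cV^\perp$. Every trajectory of $\cS$ is a trajectory of $\cS/\cV$. Hence $\kappa(\cS/\cV)\ge\kappa(\cS)$.

\section{Critical Weights of Mean-Field and Finite Population Problems with Constant Coefficients}

In this section all the coefficients are constant. Let $\cS_1$ be the system with $\pi(x,u)=x$, drift $F^1$ and noise coefficients $C^1_k,M^1_j$. Let $\cS_2$ be the deterministic system with drift $F^2$. Their operators $\cL_K$ are $\cD^1_K+\Pi^1$ and $\cD^2_K$. For Brownian noise, the first assertion below is the stabilizability criterion of \cite{HLY,SYZ}.

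\begin{lemma}\label{Le-red}
{\rm(i)} $\kappa_\infty=\min\{\kappa(\cS_1),\kappa(\cS_2)\}$. For $K<\kappa_\infty$, we have $V_\infty^K(t,\xi)=\sum_\iota\E P_\iota[\xi^{(\iota)}]$, where
\begin{equation}\label{P12}
P_1=\bP(\cS_1,K,Q^1),\qquad P_2=\bP\big(\cS_2,K,Q^2+\Pi^2(P_1)\big).
\end{equation}

{\rm(ii)} For $2\le N\le\infty$, one has $K\ge\kappa_N$ if and only if there is a constant obstruction at $(K,1/N)$.
\end{lemma}

\begin{proof}
Below the minimum, the pair \eqref{P12} solves \eqref{Ric}, and Proposition \ref{Pr-Ric} applies. At or above the minimum, Lemma \ref{Le-LQ} gives an obstruction at $(K,0)$ of the form $(P,0)$ or $(0,P)$. With Lemma \ref{Le-obs}, this proves (i), and also (ii) for $N=\infty$.

For finite $N$, the agents form a system of dimension $nN$, whose threshold in Lemma \ref{Le-LQ} is $\kappa_N$. If $K\ge\kappa_N$, there is a nonzero form $P\ge0$ on $(\R^n)^N$ with $\cL_K(P)\ge0$. Its average over the permutations of the agents has the same properties. An invariant form has equal diagonal blocks and equal symmetric off-diagonal blocks. So it is of the form \eqref{sym}, with $P_1,P_2\ge0$. By the proof of Lemma \ref{Le-Ito},
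$$\frac1N\sum_{i=1}^N\cH^1_{K,\delta}[Z_i-\bar Z]+\cH^2_{K,\delta}[\bar Z]\ge0\qquad\text{for all }(Z_1,\dots,Z_N).$$
The choices $(z,-z,0,\dots,0)$ and $(z,\dots,z)$ show that $(P_1,P_2)$ is an obstruction. The converse is Lemma \ref{Le-obs}.
\end{proof}

Adding $\lambda x$ to the drift lowers every critical weight by $\lambda$. When $\kappa_\infty$ is finite, we may therefore assume in the proofs that $\kappa_\infty=0$.

\subsection{A priori estimates at the critical weight}

In this subsection $\cS$ is any system with $\kappa(\cS)\ge0$, and $0<\e\le1$. We estimate
$$p_\e(\cS,Q):=\|\bP(\cS,-\e,Q)\| .$$

\begin{definition}
A vector $z_0\in\cZ$ is \emph{free} if $\pi z_0=0$, $G_kz_0=0$ for all $k$, and $Fz_0\ne0$.
\end{definition}

Thus a free vector is a control that moves the state and produces no noise.

\begin{lemma}\label{Le-free}
Let $z_0$ be a free unit vector, and let $b=Fz_0$. Write $z=z_\perp+vz_0$ with $z_\perp\perp z_0$, and put $\hat p=1+p_\e(\cS/\R b,I)$. For $0\le a_2\le a_1$,
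$$p_\e\big(\cS,\ a_1|z_\perp|^2+a_2v^2\big)\le C\big(a_1\hat p+a_2\hat p^{\,2}\big),$$
where $C$ does not depend on $a_1,a_2,\e$.
\end{lemma}

\begin{proof}
Let $P$ be the value for this cost, and let $p=\|P\|$. Inequality \eqref{LMI} reads
\begin{equation}\label{free1}
\cL_{-\e}(P)[z_\perp]+a_1|z_\perp|^2+2v\langle Pb,\pi z_\perp\rangle+a_2v^2\ge0 .
\end{equation}
Its discriminant in $v$ gives $\langle Pb,\pi z_\perp\rangle^2\le a_2(Cp+a_1)|z_\perp|^2$. Since $\pi$ maps $z_0^\perp$ onto $\cX$, we get
$$|Pb|\le C\big(\sqrt{a_2p}+a_1\big).$$

Let $O$ be the orthogonal projection onto $b^\perp$, and let $P'=OPO$. Then $\|P-P'\|\le C|Pb|$ and $P'b=0$. Using \eqref{free1} with $v=0$, we obtain
$$\cL_{-\e}(P')[z]=\cL_{-\e}(P')[z_\perp]\ge-(a_1+C|Pb|)\,|z|^2 .$$
So $P'\ge0$ solves \eqref{LMI} for $\cS/\R b$ with the cost $(a_1+C|Pb|)I$. Lemma \ref{Le-LQ} gives $\|P'\|\le(a_1+C|Pb|)\hat p$. Therefore $p\le C(a_1+\sqrt{a_2p})\hat p$, and Young's inequality ends the proof.
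\end{proof}

In the absence of free vectors, a part of the system can be held at the critical rate by a fixed feedback.

\begin{lemma}\label{Le-sub}
Suppose that $\cX\ne\{0\}$ and that $\cS$ has no free vector. Then there are a subspace $\cV\ne\{0\}$, a linear map $\Gamma:\cV\to\cZ$ and a form $Y>0$ on $\cV$ with the following properties. The map $\pi\Gamma$ is the identity on $\cV$, the maps $\hat F=F\Gamma$ and $\hat G_k=G_k\Gamma$ take values in $\cV$, and
\begin{equation}\label{Y}
\hat F^\top Y+Y\hat F+\sum_k\hat G_k^\top Y\hat G_k\le0\quad\text{on }\cV .
\end{equation}
\end{lemma}

\begin{proof}
Let $\cZ_0=\ker\pi\cap\bigcap_k\ker G_k$. By assumption $F$ vanishes on $\cZ_0$. So the projection of a trajectory onto $\cZ_0^\perp$ is again a trajectory. Fix $\xi\ne0$, take an $L^{2,-\e}$ trajectory from $\xi$ with values in $\cZ_0^\perp$, and set $\Sigma_\e=\E\int_0^\infty e^{-2\e s}zz^\top\dd s$. Since \eqref{Ito2} holds for every $P$,
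$$F\Sigma_\e\pi^\top+\pi\Sigma_\e F^\top+\sum_kG_k\Sigma_\e G_k^\top-2\e\,\pi\Sigma_\e\pi^\top=-\xi\xi^\top .$$
Divide by $\|\Sigma_\e\|$ and let $\e\to0$ along a subsequence. We get a nonzero $\Sigma\ge0$, with range in $\cZ_0^\perp$, such that
\begin{equation}\label{Sigma}
F\Sigma\pi^\top+\pi\Sigma F^\top+\sum_kG_k\Sigma G_k^\top\le0 .
\end{equation}
Put $\Xi=\pi\Sigma\pi^\top$. If $\Xi=0$, then $\pi\Sigma=0$, and \eqref{Sigma} gives $G_k\Sigma=0$ for all $k$. The range of $\Sigma$ would then lie in $\cZ_0$, which is impossible. Thus the range $\cV_0$ of $\Xi$ is nonzero.

Let $\Gamma=\Sigma\pi^\top\Xi^\dagger$, where $\Xi^\dagger$ is the pseudoinverse. Then $\pi\Gamma$ is the identity on $\cV_0$, and $\Gamma\Xi=\Sigma\pi^\top$. Also $\Gamma\Xi\Gamma^\top\le\Sigma$, by the Schur complement inequality. Therefore
$$B:=\hat F\Xi+\Xi\hat F^\top+\sum_k\hat G_k\Xi\hat G_k^\top\le0 .$$
For $y\perp\cV_0$, we have $B[y]=\sum_k\Xi[\hat G_k^\top y]\ge0$. Hence $\Xi\hat G_k^\top y=0$ and $By=0$, and then $\Xi\hat F^\top y=0$. So $\cV_0$ is invariant under $\hat F$ and all the $\hat G_k$. The second moment semigroup of $\mathrm dx=\hat Fx\dd s+\sum_k\hat G_kx\dd w_k$ on $\cV_0$ preserves order and does not increase $\Xi$. As $\Xi>0$ on $\cV_0$, this semigroup is bounded.

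Let $\cV\subset\cV_0$ be a minimal nonzero subspace invariant under $\hat F$ and all the $\hat G_k$. As a function of $Y$, the left side of \eqref{Y} generates a bounded semigroup that preserves the cone of nonnegative forms on $\cV$. By the Perron--Frobenius theorem for cones, the spectral abscissa of such a generator is an eigenvalue with an eigenvector in the cone (see \cite{Damm}). So the left side of \eqref{Y} equals $\lambda Y$ for some nonzero $Y\ge0$ and some $\lambda\le0$. If $Yx=0$, this equation gives first $Y\hat G_kx=0$ and then $Y\hat Fx=0$. Thus $\ker Y$ is invariant, and minimality gives $Y>0$.
\end{proof}

The last assertion of the next lemma is needed to obtain the sharp exponent $\nu_n$.

\begin{lemma}\label{Le-lift}
In the situation of Lemma \ref{Le-sub}, there is a linear map $\Lambda:\cZ\to\cV$, independent of $\e$, such that
\begin{equation}\label{lift}
p_\e(\cS,I)\le C\e^{-1}+C\,p_\e\big(\cS/\cV,\ \e^{-2}|\Lambda z|^2+\e^{-1}|z|^2\big).
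\end{equation}
If $\cS/\cV$ has a free vector, then $\Lambda$ can be chosen to vanish on some free vector of $\cS/\cV$.
\end{lemma}

\begin{proof}
Let $R:\cX\to\cV$ be a linear projection, not necessarily orthogonal. For $z\in\cZ$ put
$$z'=z-\Gamma R\pi z,\qquad\Lambda z=YRFz'+\sum_k\hat G_k^\top YRG_kz' .$$
Then $R\pi z'=0$, and the images of $z-z'$ under $\pi,F,G_k$ lie in $\cV$.

Let $\xi\in\cX$, and let $\zeta$ be an $L^{2,-\e}$ trajectory of $\cS/\cV$ from the class of $\xi$. Solve in $\cV$ the equation
$$\mathrm dy=(\hat Fy+RF\zeta')\dd s+\sum_k\big(\hat G_ky(s-)+RG_k\zeta'\big)\dd w_k,\qquad y(0)=R\xi .$$
Then $z=\Gamma y(s-)+\zeta'$ is a trajectory of $\cS$ from $\xi$. Indeed, the defining equation holds modulo $\cV$, and it also holds after applying $R$. By It\^o's formula and \eqref{Y},
$$\frac{\mathrm d}{\mathrm ds}\Big(e^{-2\e s}\E Y[y]\Big)\le e^{-2\e s}\,\E\Big(-2\e Y[y]+2\langle y,\Lambda\zeta\rangle+C|\zeta|^2\Big).$$
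We use $2\langle y,\Lambda\zeta\rangle\le\e Y[y]+C\e^{-1}|\Lambda\zeta|^2$ and integrate. This gives
$$\E\int_0^\infty e^{-2\e s}|y|^2\dd s\le C\e^{-1}|\xi|^2+C\,\E\int_0^\infty e^{-2\e s}\big(\e^{-2}|\Lambda\zeta|^2+\e^{-1}|\zeta|^2\big)\dd s .$$
Since $|z|\le C(|y|+|\zeta|)$ a.e., taking the infimum over $\zeta$ proves \eqref{lift}.

Now let $z_0$ be free for $\cS/\cV$. This means that $\pi z_0\in\cV$, $G_kz_0\in\cV$ and $Fz_0\notin\cV$. The vector $z_0-\Gamma\pi z_0$ is also free, so we may assume $\pi z_0=0$. Then, for every choice of $R$,
$$\Lambda z_0=YRFz_0+\sum_k\hat G_k^\top YG_kz_0 .$$
As $Fz_0\notin\cV$, the value $RFz_0\in\cV$ can be prescribed arbitrarily. We choose it so that $\Lambda z_0=0$.
\end{proof}

Let us introduce the exponents
\begin{equation}\label{ab}
\alpha_0=0,\quad\alpha_1=1,\quad\alpha_n=3\cdot2^{n-2}\ \ (n\ge2);\qquad
\beta_n=\begin{cases}2n-1,&1\le n\le4,\\ \alpha_{n-1}+1,&n\ge4.\end{cases}
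\end{equation}
The two formulas for $\beta_4$ agree, and $\nu_n=\beta_n+2n-1$.

\begin{proposition}\label{Pr-est}
Let $\cS$ have dimension $n\ge1$ and $\kappa(\cS)\ge0$. For $0<\e\le1$:
\begin{itemize}
\item[\rm(i)] $p_\e(\cS,I)\le C\e^{-\alpha_n}$;
\item[\rm(ii)] if $\cS$ has no free vector, then $p_\e(\cS,I)\le C\e^{-\beta_n}$;
\item[\rm(iii)] $p_\e(\cS,\Pi(I))\le C\e^{-\beta_n}$;
\item[\rm(iv)] if all $G_k=0$, then $p_\e(\cS,I)\le C\e^{-(2n-1)}$.
\end{itemize}
\end{proposition}

\begin{proof}
Both sequences in \eqref{ab} increase, and one checks directly that
$$2\alpha_{n-1}\le\alpha_n,\quad\alpha_{n-1}\le\beta_n\le\alpha_n\quad(n\ge1),$$
$$\max\{\beta_{n-1}+2,\ \alpha_{n-2}+2,\ 2\alpha_{n-2}+1\}\le\beta_n\quad(n\ge2).$$
We prove (i) and (ii) together by induction on $n$. Assertion (i) is trivial in dimension $0$.

For (ii), take $\cV$ and $\Lambda$ from Lemmas \ref{Le-sub} and \ref{Le-lift}. If $\cV=\cX$, then \eqref{lift} gives the bound $C\e^{-1}$. Otherwise $\cS/\cV$ has dimension between $1$ and $n-1$. If it has no free vector, then \eqref{lift} and the induction hypothesis give $C\e^{-2-\beta_{n-1}}$. If it has one, we may assume $\Lambda z_0=0$ for a free unit vector $z_0$. The cost in \eqref{lift} is then at most $C(\e^{-2}|z_\perp|^2+\e^{-1}v^2)$. Apply Lemma \ref{Le-free} to $\cS/\cV$, where $\hat p\le C\e^{-\alpha_{n-2}}$ by induction. We obtain
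$$p_\e(\cS,I)\le C\big(\e^{-2-\alpha_{n-2}}+\e^{-1-2\alpha_{n-2}}\big).$$
This proves (ii).

If $\cS$ has no free vector, (i) and (iii) follow from (ii). If it has one, use Lemma \ref{Le-free} with $\hat p\le C\e^{-\alpha_{n-1}}$. The choice $a_1=a_2=1$ gives (i). Since $\Pi(I)[z]\le C|z_\perp|^2$, the choice $a_2=0$ gives (iii).

In (iv), the uncontrollable eigenvalues have nonpositive real parts. By pole placement, some feedback makes all the eigenvalues have nonpositive real parts. Its trajectories satisfy $|z(s)|\le C(1+s)^{n-1}|\xi|$, which proves the bound.
\end{proof}

\subsection{The value function near the critical weight}

We use two facts from real algebraic geometry \cite{BCR}. A function defined by a first order formula in polynomial inequalities is semialgebraic (the Tarski--Seidenberg theorem). A semialgebraic function on an interval $(0,\e_0)$ either vanishes near $0$, or is asymptotic to $a\e^r$ as $\e\downarrow0$, with $a\ne0$ and $r\in\mathbb Q$.

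Let $P_1(\e),P_2(\e)$ be the matrices \eqref{P12} at $K=\kappa_\infty-\e$. Let $V^{K,T}_\infty(t,\xi)$ be the value of Problem (MF-LQ) when the integral in \eqref{cost} is restricted to $[t,t+T]$.

\begin{theorem}\label{Th-value}
Assume {\bf(H)}, constant coefficients and $\kappa_\infty<\infty$.

{\rm(i)} For $\iota=1,2$, there are a basis $b^\iota_1,\dots,b^\iota_n$ of $\R^n$ and rational numbers $\gamma^\iota_i\ge0$ such that the matrix with entries $\e^{(\gamma^\iota_i+\gamma^\iota_j)/2}\langle P_\iota(\e)b^\iota_i,b^\iota_j\rangle$ has a positive definite limit as $\e\downarrow0$. Consequently, uniformly for $\e$ in any bounded subset of $(0,\infty)$,
\begin{equation}\label{diag}
V_\infty^{\kappa_\infty-\e}(t,\xi)\asymp\sum_{\iota=1}^2\sum_{i=1}^n\e^{-\gamma^\iota_i}\,\E|\xi^{(\iota)}_i|^2,
\end{equation}
where $\xi^{(\iota)}_i$ are the coordinates of $\xi^{(\iota)}$ in the basis $(b^\iota_i)$.

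{\rm(ii)} The critical exponent $\gamma:=\max_{\iota,i}\gamma^\iota_i$ satisfies $1\le\gamma\le\alpha_n+2n-1$.

{\rm(iii)} Uniformly for $\kappa_\infty-1\le K\le\kappa_\infty$ and $T\ge1$, we have $V_\infty^{K,T}(t,\xi)\asymp V_\infty^{K-1/T}(t,\xi)$.
\end{theorem}

\begin{proof}
Assume $\kappa_\infty=0$.

(i) Fix $\iota$ and omit it. The matrix $P(\e)$ is positive definite and nonincreasing in $\e$. It is semialgebraic, because \eqref{P12} defines it through largest solutions of matrix inequalities. So for $x\ne0$ we have $P(\e)[x]\sim a(x)\e^{-\gamma(x)}$, with $a(x)>0$ and a rational $\gamma(x)\ge0$.

The sets $\{x:\gamma(x)\le r\}\cup\{0\}$ form an increasing family of subspaces. Choose a basis $(b_i)$ adapted to this family, and put $\gamma_i=\gamma(b_i)$. Then $\gamma(\sum_ix_ib_i)=\max\{\gamma_i:x_i\ne0\}$. We work in this basis and set $\Delta(\e)=\diag(\e^{\gamma_i/2})$. The matrix $\Delta(\e)P(\e)\Delta(\e)$ is nonnegative and has a bounded diagonal near $0$. It is therefore bounded and semialgebraic, so it has a limit $H\ge0$.

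Multiply $P(2\e)\le P(\e)$ on both sides by $\Delta(\e)$ and let $\e\downarrow0$. This gives
$$\Delta(2)^{-1}H\Delta(2)^{-1}\le H .$$
Hence $\ker H$ is invariant under the diagonal matrix $\Delta(2)^{-1}$. If it were nonzero, it would contain an eigenvector $x$ of this matrix. All the nonzero coordinates of $x$ would have the same exponent $r$, and $\e^rP(\e)[x]\to H[x]=0$. This contradicts $\gamma(x)=r$. Thus $H>0$, and \eqref{diag} holds for small $\e$. Monotonicity and positivity extend it to bounded $\e$.

(ii) By Proposition \ref{Pr-est}(i) and (iv), $\|P_1(\e)\|\le C\e^{-\alpha_n}$ and $\|P_2(\e)\|\le C\e^{-(2n-1)}(1+\|P_1(\e)\|)$. This is the upper bound. For the lower bound, choose $\iota$ with $\kappa(\cS_\iota)=0$, and a nonzero $P\ge0$ with $\cL_0(P)\ge0$. For small $c$, we have $\cL_{-\e}(cP/\e)\ge-2c\,\pi^\top P\pi\ge-Q^\iota$. Hence $P_\iota(\e)\ge cP/\e$.

(iii) On $[0,T]$ we have $e^{2Ks}\le e^2e^{2(K-1/T)s}$, so $V^{K,T}_\infty\le e^2V_\infty^{K-1/T}$. For the converse we use a dyadic partition of time, as in the method of Lebeau and Robbiano \cite{LR}.

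Write $K=-\e$ with $\e\in[0,1]$, and let $\Psi_\eta(\xi)=\sum_\iota\E P_\iota(\eta)[\xi^{(\iota)}]$. By \eqref{diag}, there is $L\ge1$ such that $\Psi_\eta\le e^{2L}\Psi_{2\eta}$ for $0<\eta\le2$. Fix a control. Let $g(s)$ be its running cost at time $t+s$, multiplied by $e^{-2\e s}$, and put $f_\eta(s)=e^{-2\e s}\Psi_{\e+\eta}(x(t+s))$. By \eqref{Ito} and \eqref{Ric}, $f_\eta'\ge2\eta f_\eta-g$. Hence
\begin{equation}\label{step}
f_\eta(s)\le\int_s^{s'}g(r)\dd r+e^{-2\eta(s'-s)}f_\eta(s'),\qquad s\le s' .
\end{equation}

Let $\eta_i=2^{i+2}L/T$, $s_0=0$ and $s_{i+1}=s_i+L/\eta_i$. Then $s_i\le T/2$ for all $i$. If $\eta_i<1$, then $\Psi_{\e+\eta_i}\le e^{2L}\Psi_{2\e+2\eta_i}\le e^{2L}\Psi_{\e+\eta_{i+1}}$, and \eqref{step} gives
$$f_{\eta_i}(s_i)\le\int_{s_i}^{s_{i+1}}g(r)\dd r+f_{\eta_{i+1}}(s_{i+1}).$$
Let $k$ be the first index with $\eta_k\ge1$. Then $\Psi_{\e+\eta_k}\le\Psi_1$, so $f_{\eta_k}\le Cg$ a.e. Use \eqref{step} with $\eta=\eta_k$ and $s=s_k$, and average it over $s'\in[T/2,T]$. Summing these inequalities, we get $\Psi_{\e+4L/T}(\xi)\le C\int_0^Tg(r)\dd r$. Finally, $\Psi_{\e+1/T}\le C\Psi_{\e+4L/T}$ by \eqref{diag}.
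\end{proof}

\subsection{The critical weight of a finite population}

We now come to the main result for constant coefficients.

\begin{theorem}\label{Th-N}
Assume {\bf(H)}, constant coefficients and $\kappa_\infty<\infty$. Let $\gamma$ be the critical exponent, and let $\nu_n$ be given by \eqref{nu}. For all large $N$,
\begin{equation}\label{main}
\kappa_\infty-CN^{-1/\min\{\gamma,\nu_n\}}\le\kappa_N\le\kappa_\infty+CN^{-1}.
\end{equation}
Moreover, either $\kappa_N-\kappa_\infty=O(1/N)$, or $\kappa_\infty-\kappa_N\sim cN^{-r}$ with $c>0$ and a rational $r\in[1/\nu_n,1)$.
\end{theorem}

\begin{proof}
Assume $\kappa_\infty=0$. We begin with the upper bound. If $\kappa(\cS_2)=0$, take a nonzero $P\ge0$ with $\cD^2_0(P)\ge0$. Then $(0,P)$ is an obstruction at $(0,\delta)$, and $\kappa_N\le0$.

If $\kappa(\cS_1)=0$, take a nonzero $P\ge0$ with $B:=\cD^1_0(P)+\Pi^1(P)\ge0$. If $B[z]=0$ and $P\pi z=0$, then $\Pi^1(P)[z]=0$. So the kernel of the nonnegative form $B+\pi^\top P\pi$ is contained in that of $\Pi^1(P)$. It follows that $\Pi^1(P)\le C(B+\pi^\top P\pi)$. When $C\delta\le1$ and $K=C\delta/2$, we get
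$$\cD^1_K(P)+\theta\,\Pi^1(P)=B+2K\pi^\top P\pi-\delta\,\Pi^1(P)\ge0 .$$
Thus $(P,0)$ is an obstruction at $(K,\delta)$, and $\kappa_N\le C\delta/2$.

We turn to the lower bound. By \eqref{diag} and Proposition \ref{Pr-Ric}(ii), $\kappa_N\ge-\e$ whenever $0<\e\le1$ and $N\ge C\e^{-\gamma}$. This gives the bound with exponent $1/\gamma$.

Next suppose that $\kappa_N\le-\e$ with $0<\e\le1$. By Lemma \ref{Le-red}, there is a constant obstruction $(P_1,P_2)$ at $(-\e,\delta)$. Its two inequalities imply
$$\cD^1_{-\e}(P_1)+\Pi^1(P_1)+\delta\|P_2\|\,\Pi^1(I)\ge0,\qquad\cD^2_{-\e}(P_2)+C\big(\|P_1\|+\delta\|P_2\|\big)I\ge0 .$$
By Lemma \ref{Le-LQ} and Proposition \ref{Pr-est}(iii) and (iv),
$$\|P_1\|\le C\delta\e^{-\beta_n}\|P_2\|,\qquad
\|P_2\|\le C\e^{-(2n-1)}\big(\|P_1\|+\delta\|P_2\|\big)\le C\delta\e^{-\nu_n}\|P_2\| .$$
The first inequality shows that $P_2\ne0$. The second then gives $\e^{\nu_n}\le C/N$. For large $N$ this excludes $\e=1$, so $\kappa_N>-1$. If $\kappa_N<0$, we take $\e=-\kappa_N$. This completes the proof of \eqref{main}.

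Finally, for real $\delta\in(0,1)$, let $k(\delta)$ be the infimum of the $K$ for which there is a constant obstruction at $(K,\delta)$. The set on which $k$ is finite is semialgebraic and contains $1/N$ for all large $N$, so it contains an interval $(0,\delta_0)$. On this interval $k$ is semialgebraic, and $k(1/N)=\kappa_N$. Hence either $\kappa_N=0$ for large $N$, or $\kappa_N\sim aN^{-r}$ with $a\ne0$ and $r\in\mathbb Q$. If $r<1$, then \eqref{main} forces $a<0$ and $r\ge1/\nu_n$.
\end{proof}

\subsection{Sharpness of the exponents}

The coefficients with indices $1$ and $2$ can be prescribed independently. In the constructions below, the $w_k$ may be Brownian motions or compensated Poisson processes of unit intensity. We write $e_i$ for the coordinate vectors.

\begin{theorem}\label{Th-sharp}
There are systems with constant coefficients and $\kappa_\infty=0$ that have the following properties. The numbers of controls and noises are allowed to depend on the dimension.
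\begin{itemize}
\item[\rm(i)] For each $n\ge1$, one of dimension $n$ has $\gamma=\alpha_n+2n-1$.
\item[\rm(ii)] For each $n\ge1$, one of dimension $n$ has $-\kappa_N\asymp N^{-1/\nu_n}$ for large $N$.
\item[\rm(iii)] For each rational $r\in(0,1)$, one has $\gamma=1/r$ and $-\kappa_N\asymp N^{-r}$ for large $N$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1. The mean.} In (i) and (ii), let $F^2z=Jx$, where $Jx=(x_2,\dots,x_n,0)$. Let the only noise coefficient with index $2$ be $z\mapsto x_1e_*$, for a vector $e_*$ chosen below. Then $\kappa(\cS_2)=0$ and $\Pi^2(P)[z]=P[e_*]x_1^2$. The form
$$H_\e[x]:=\int_0^\infty e^{-2\e s}\big((e^{sJ}x)_1\big)^2\dd s$$
satisfies
\begin{equation}\label{He}
\cD^2_{-\e}(H_\e)[z]=-x_1^2,\qquad H_\e[x]\asymp\sum_{i=1}^n\e^{-(2i-1)}x_i^2 .
\end{equation}
The second relation follows from the substitution $s\mapsto s/\e$ and the linear independence of the monomials.

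\emph{Step 2. A cascade.} For $k\ge2$, consider the system with controls $u_3,\dots,u_k$ given by
\begin{equation}\label{cascade}
\mathrm dx_1=x_2\dd s,\qquad\mathrm dx_2=\sum_{j=3}^kx_j\dd w_j,\qquad\mathrm dx_j=u_j\dd s+u_{j-1}\dd w_j\quad(3\le j\le k),
\end{equation}
where $u_2$ stands for $x_1$. For positive numbers $q_3,\dots,q_{k+1}$, let
$$P[x]=4\e^3\int_0^\infty e^{-2\e s}(x_1+sx_2)^2\dd s+\sum_{j=3}^kq_jx_j^2 .$$
Then $P>0$ and $P[e_2]=1$. With \eqref{cascade} as $\cS_1$, a direct calculation gives
\begin{equation}\label{casc}
\begin{aligned}
&\big(\cD^1_{-\e}(P)+\theta\,\Pi^1(P)\big)[z]+\theta q_{k+1}u_k^2\\
&\qquad=(\theta q_3-4\e^3)x_1^2+\sum_{j=3}^k\Big((\theta-2\e q_j)x_j^2+2q_jx_ju_j+\theta q_{j+1}u_j^2\Big).
\end{aligned}
\end{equation}
We use two choices of the parameters.

(A) Let $\theta=1$, $q_3=4\e^3$, $q_{j+1}=q_j^2$ and $u_j=-x_j/q_j$ for $j\ge3$. The right side of \eqref{casc} is then nonpositive. So $e^{-2\e s}\E P[x(s)]$ is nonincreasing under this feedback. As $\e>0$ is arbitrary, $\kappa(\cS_1)\ge0$.

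(B) Let $q_3=8\e^3$ and $q_{j+1}=2q_j^2$, so that $q_{k+1}=c\,\e^{\alpha_k}$. For small $\e$ and $1-\e\le\theta\le1$, we have $\theta\ge\frac12$ and $\theta(\theta-2\e q_j)\ge\frac12$. The right side of \eqref{casc} is then nonnegative for all $z$.

\emph{Step 3. Proof of (i).} For $n\ge2$, take \eqref{cascade} with $k=n$, and $e_*=e_2$. By (A), $\kappa_\infty=0$. By (B) and Lemma \ref{Le-LQ}, $P_1(\e)\ge c\,\e^{-\alpha_n}P$, so $P_1(\e)[e_*]\ge c\,\e^{-\alpha_n}$. For $n=1$, the same bound holds if all the coefficients with index $1$ in the state equation vanish and $e_*=e_1$. By \eqref{He} and Lemma \ref{Le-LQ}, $P_2(\e)\ge P_1(\e)[e_*]\,H_\e$. Hence $\gamma\ge\alpha_n+2n-1$, and Theorem \ref{Th-value} gives equality.

\emph{Step 4. Proof of (ii).} We construct $\cS_1$ with $\kappa(\cS_1)\ge0$, a vector $e_*$, and forms $P\ge0$ with $P[e_*]=1$, such that for small $\e$ and $\delta\le\e$,
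\begin{equation}\label{need}
\big(\cD^1_{-\e}(P)+\theta\,\Pi^1(P)\big)[z]\ge-C\e^{\beta_n}x_n^2,\qquad\Pi^1(H_\e)[z]\ge c\,\e^{-(2n-1)}x_n^2 .
\end{equation}

For $n\le4$, let $\cS_1$ be $\mathrm dx=(J^\top-\frac12I)x\dd s+x\dd w_1$, and let $e_*=e_1$. Its second moments grow at most polynomially, so $\kappa(\cS_1)\ge0$. Put
$$P[x]=c_n\e^{2n-1}\int_0^\infty e^{-3\e s}\big((e^{sJ^\top}x)_n\big)^2\dd s,$$
with the constant $c_n$ chosen so that $P[e_1]=1$. The first form in \eqref{need} equals $(\e-\delta)P[x]-c_n\e^{2n-1}x_n^2$, and the second equals $H_\e[x]$. So \eqref{need} holds.

For $n\ge4$, take \eqref{cascade} with $k=n-1$, let $e_*=e_2$, and add the equation
\begin{equation}\label{last}
\mathrm dx_n=-\tfrac12x_n\dd s+x_n\dd w_1+u_{n-1}\dd w_n .
\end{equation}
Add $q_nx_n^2$ to the form $P$ of Step 2. Then $\cD^1_{-\e}(P)+\theta\,\Pi^1(P)$ equals the right side of \eqref{casc} minus $(2\e+\delta)q_nx_n^2$. Choice (A) shows that $\kappa(\cS_1)\ge0$. Choice (B) gives the first inequality in \eqref{need}, because $\e q_n=c\,\e^{\alpha_{n-1}+1}$. The noise $w_1$ gives $\Pi^1(H_\e)[z]\ge H_\e[e_n]x_n^2$, which is the second inequality.

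In both cases $\kappa_\infty=0$. For the pair $(P_1,P_2)=(P,\frac12H_\e)$, relations \eqref{He} and \eqref{need} give
$$\cH^1_{-\e,\delta}[z]\ge\big(c\,\delta\e^{-(2n-1)}-C\e^{\beta_n}\big)x_n^2,\qquad\cH^2_{-\e,\delta}[z]\ge\big(\theta-\tfrac12\big)x_1^2 .$$
Take $\e=c'\delta^{1/\nu_n}$ with $c'>0$ small. Since $\nu_n\ge2$, we have $\delta\le\e$ for large $N$. The pair is then an obstruction, so $\kappa_N\le-c'N^{-1/\nu_n}$. Theorem \ref{Th-N} gives the opposite bound.

\emph{Step 5. Proof of (iii).} Write $r=a/b$ with integers $1\le a<b$. Take the states $x_0,\dots,x_b$, the controls $u_1,\dots,u_{b-1}$, and the drifts
$$F^1z=(0,u_1,\dots,u_{b-1},-x_b),\qquad F^2z=-x .$$
The noise coefficients with index $1$ are $x_0e_a$, and $x_je_{j-1}$ and $u_je_{j+1}$ for $1\le j<b$. The only one with index $2$ is $x_be_0$. Each of them has its own noise. If $P_1=\diag(q_j)$ and $\theta P_1+\delta P_2=\diag(\tilde q_j)$, then
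$$\cH^1_{-\e,\delta}[z]=(\tilde q_a-2\e q_0)x_0^2+\sum_{j=1}^{b-1}\Big((\tilde q_{j-1}-2\e q_j)x_j^2+2q_jx_ju_j+\tilde q_{j+1}u_j^2\Big)-2(1+\e)q_bx_b^2 .$$
The pair $(x_0^2,0)$ is an obstruction at $(0,0)$, so $\kappa_\infty\le0$.

First let $\delta=0$, $0<\e\le1$ and $q_j=2^{-j^2}\e^{j/a}$. These numbers decrease with $j$, and $q_j^2=4q_{j-1}q_{j+1}$. Add $q_b|z|^2$ to the form above. The terms in $x_0$ and $x_b$ remain nonpositive. The $j$-th bracket becomes at most $2q_{j-1}x_j^2+2q_jx_ju_j+2q_{j+1}u_j^2$, which vanishes for $u_j=-q_jx_j/(2q_{j+1})$. Under this feedback, the trajectories of $\cS_1$ therefore satisfy $q_b\,\E\int_0^\infty e^{-2\e s}|z|^2\dd s\le|\xi|^2$. Since $F^2z=-x$, it follows that $\kappa_\infty=0$ and $\|P_1(\e)\|+\|P_2(\e)\|\le C\e^{-1/r}$. Thus $\gamma\le1/r$.

Next let $\hat q_j=2^{j^2}(2\e)^{j/a}$, so that $\hat q_{j-1}\hat q_{j+1}=4\hat q_j^{\,2}$. Take $q_j=\hat q_j$ for $j<b$, $q_b=0$ and $P_2[x]=x_b^2/8$. Choose $\e=c\,\delta^r$ so that $\tilde q_b=\delta/8=\hat q_b$. For large $N$, we have
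$$\tilde q_a\ge2\e q_0,\qquad\tilde q_{j-1}-2\e q_j\ge\tfrac12\hat q_{j-1},\qquad\tilde q_{j+1}\ge\tfrac12\hat q_{j+1}\qquad(1\le j<b).$$
Hence $\cH^1_{-\e,\delta}\ge0$. Also $\cH^2_{-\e,\delta}[z]=(\theta-\frac{1+\e}4)x_b^2\ge0$. So $\kappa_N\le-cN^{-r}$. Together with \eqref{main} and $\gamma\le1/r$, this gives $\gamma=1/r$ and $-\kappa_N\asymp N^{-r}$.
\end{proof}

Slow convergence does not require mean-field terms in the noise or in the control.

\begin{example}
Let $n\ge4$, and let $\cS_1$ be given by \eqref{cascade} with $k=n-1$ and by \eqref{last}. Let the only mean-field coefficient in the state equation be the rank one drift
$$\bar Fz=x_n\big(e_2+\tfrac12e_n\big).$$
Then $F^2z=(x_2,x_n,u_3,\dots,u_{n-1},0)$, $\Pi^2=\Pi^1$ and $\kappa_\infty=0$. Let $P_1$ be the form $P$ of Step 4 with choice (B), and let
$$P_2[x]=4\e^3\int_0^\infty e^{-2\e s}\big(x_1+sx_2+\tfrac12s^2x_n\big)^2\dd s .$$
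Then $P_2[e_n]=c\,\e^{-2}$. For small $\e$ and $\delta\le\e$, we get as in Step 4
$$\cH^1_{-\e,\delta}[z]\ge\big(c\,\delta\e^{-2}-C\e^{\beta_n}\big)x_n^2,\qquad\cH^2_{-\e,\delta}[z]\ge(\theta q_3-4\e^3)x_1^2\ge0 .$$
Hence $\kappa_N\le-cN^{-1/(3\cdot2^{n-3}+3)}$ for large $N$.
\end{example}

\section{Critical Weights of Mean-Field and Finite Population Problems with Time-varying Coefficients}

We return to the general setting of Assumption {\bf(H)}. Proposition \ref{Pr-Ric} gives $\liminf\kappa_N\ge\kappa_\infty$. We show that neither estimate in \eqref{main} has a counterpart here, even for smooth periodic coefficients.

\begin{theorem}\label{Th-periodic}
Let $\lambda\in\R$. There are systems with $n=m=d=2$, no jumps, $C^\infty$ periodic coefficients and $\kappa_\infty=\lambda$ that have the following properties.
\begin{itemize}
\item[\rm(i)] One of them has $\kappa_N=\infty$ for every finite $N\ge2$.
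\item[\rm(ii)] Given any positive sequence $a_N\to0$, one of them has $\kappa_\infty-\kappa_N\ge a_N$ for all large $N$.
\end{itemize}
\end{theorem}

\begin{proof}
By adding a multiple of $x$ to the drift, it suffices to treat $\lambda=\frac14\log2$.

\emph{Step 1. The systems.} Take numbers $\tau_k\in(0,1]$ with $\tau_k\to0$, and put $h(s)=\sum_{k\ge1}2^{-k}\tau_ks^{\tau_k}$ on $(0,1]$. Then
\begin{equation}\label{h}
\int_0^\sigma\frac{h(s)}s\dd s=\sum_{k\ge1}2^{-k}\sigma^{\tau_k}\quad(0<\sigma\le1),\qquad\int_0^1\frac{h(s)}{s^{1/\theta}}\dd s=\infty\quad(0<\theta<1).
\end{equation}
Let $\phi\in C^\infty(\R)$ be positive on $(0,1)$ and zero elsewhere. Let $\psi\in C_c^\infty(1,2)$ satisfy $\int\psi^2\dd s=1$. The coefficients with index $1$ have period $2$, and on $[0,2]$ they are those of
\begin{equation}\label{per}
\mathrm dx_1=\phi\sqrt h\,u_1\dd s+\psi x_2\dd W_1,\qquad
\mathrm dx_2=\phi s^{-1/2}u_2\dd s+\phi u_1\dd W_1+\phi u_2\dd W_2 .
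\end{equation}
We have $0<h\le1$ and $|h^{(j)}|\le j!\,s^{-j}h$. So each derivative of $\sqrt h$ grows at most like a power of $1/s$. Since $\phi$ is flat at $0$ and $1$, the coefficients are $C^\infty$.

For (i), let $F^2z=u$, and let the noise coefficients with index $2$ vanish. For (ii), let $F^2z=-x$ and $C^2_kz=4x_ke_1$ for $k=1,2$.

\emph{Step 2. Lower bounds on the critical weights.} Fix $\sigma\in(0,\frac12)$, and let $\chi$ be the indicator of $[\sigma,1-\sigma]$. On $[0,1]$ define
$$p_2(s)=\exp\Big(-\int_s^1\frac{\chi(r)}{\theta r}\dd r\Big),\qquad\frac1{p_1(s)}=1+\int_s^1\frac{\chi(r)h(r)}{\theta p_2(r)}\dd r,$$
$$f_1=\frac{\chi\sqrt h\,p_1}{\theta p_2},\qquad f_2=\frac\chi{\theta\sqrt s}.$$
Use the $2$-periodic feedback given by $u^{(1)}_j=-(f_j/\phi)x^{(1)}_j$ on $[\sigma,1-\sigma]$, and by $u^{(1)}=0$ on the rest of the period, where we set $f_j=0$. It is bounded.

Consider system (i) with $2\le N\le\infty$. By Lemma \ref{Le-Ito}, the moments $m_j=\E_N|x^{(1)}_j|^2$ satisfy
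\begin{equation}\label{mom}
\dot m_1=-2\sqrt h\,f_1m_1+\theta\psi^2m_2,\qquad\dot m_2=\big(\theta f_2^2-2s^{-1/2}f_2\big)m_2+\theta f_1^2m_1,
\end{equation}
with the coefficients extended periodically. Differentiation shows that $p_1m_1+p_2m_2$ is constant on $[0,1]$, and $p_1(1)=p_2(1)=1$. On $[1,2]$ we find $m_1(2)=m_1(1)+\theta m_2(1)$ and $m_2(2)=m_2(1)$. Therefore
$$(m_1+m_2)(3)=p_1(0)m_1(2)+p_2(0)m_2(2)\le\varrho\,(m_1+m_2)(1),\qquad\varrho:=p_1(0)+p_2(0).$$
By periodicity, $(m_1+m_2)(s)\le C\varrho^{(s-t)/2}(m_1+m_2)(t)$ for all $s\ge t$. In this step $C$ may depend on $\sigma$ and $N$.

As $\sigma\downarrow0$, we have $p_2(0)\to0$ and $1/p_1(0)\to1+\theta^{-1}\int_0^1h(s)s^{-1/\theta}\dd s$. By \eqref{h}, $\varrho\to\frac12$ if $N=\infty$, and $\varrho\to0$ if $N$ is finite. The feedback $u^{(2)}=-Lx^{(2)}$ gives
$$\frac{\mathrm d}{\mathrm ds}\E|x^{(2)}|^2\le-2L\,\E|x^{(2)}|^2+C(m_1+m_2),$$
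and $L$ is arbitrary. Hence $\kappa_N\ge-\frac14\log\varrho$. For system (i), we conclude that $\kappa_\infty\ge\frac14\log2$, and that $\kappa_N=\infty$ for every finite $N$.

For system (ii) with $N=\infty$, take $u^{(2)}=0$. The only change in \eqref{mom} is the additional term $16|x^{(2)}(s)|^2=16e^{-2(s-t)}|\E\xi|^2$ in the first equation. Since $1>\frac14\log2$, variation of constants again gives $\kappa_\infty\ge\frac14\log2$.

\emph{Step 3. Obstructions.} For $\delta\ge0$, define $K_\delta\in(0,\frac14\log2]$ by
$$e^{4K_\delta}=1+\int_0^1\frac{h(r)}{r+\delta}\dd r .$$
In particular $K_0=\frac14\log2$. Put
$$\frac1{q_1(s)}=1+\int_s^1\frac{h(r)}{r+\delta}\dd r,\quad q_2(s)=s\quad\text{on }[0,1];\qquad q_1(s)=1,\quad q_2(s)=\int_s^2\psi^2\dd r\quad\text{on }[1,2].$$
The function $P_1(s)=e^{-2K_\delta s}\diag(q_1,q_2)$ takes the same value at $0$ and $2$, and we extend it periodically. It is locally absolutely continuous, $0\le P_1\le I$, and $P_1[e_1]\ge\frac14$.

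Suppose that $P_2$ satisfies $\theta P_1+\delta P_2\ge P_1+\delta I$, and write $v=\phi u$. On $(0,1)$,
$$e^{2K_\delta s}\,\cH^1_{K_\delta,\delta}[z]\ge\Big(\frac{hq_1^2}{s+\delta}x_1^2+2q_1\sqrt h\,x_1v_1+(s+\delta)v_1^2\Big)+\Big(x_2^2+2\sqrt s\,x_2v_2+sv_2^2\Big)\ge0,$$
since both brackets are squares. On $(1,2)$, the left side is at least $(\dot q_2+\psi^2q_1)x_2^2=0$.

For $\delta=0$, the choice $P_2=0$ gives an obstruction for both systems. With Step 2, this proves $\kappa_\infty=\frac14\log2$ for both, and (i) follows.

For system (ii) and finite $N$, take $P_2=2I$. Then $\theta P_1+\delta P_2\ge P_1+\delta I$, and
$$\cH^2_{K_\delta,\delta}[z]\ge\big(-4+16P_1[e_1]\big)|x|^2\ge0 .$$
Hence $\kappa_N\le K_\delta$. Using $\log y\ge1-1/y$ and \eqref{h}, we obtain
$$\kappa_\infty-\kappa_N\ge\frac{2-e^{4K_\delta}}8=\frac18\int_0^1\frac{\delta\,h(r)}{r(r+\delta)}\dd r\ge\frac1{16}\int_0^\delta\frac{h(r)}r\dd r=\frac1{16}\sum_{k\ge1}2^{-k}N^{-\tau_k}.$$
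Choose integers $2\le N_1<N_2<\cdots$ such that $a_N\le2^{-k-5}$ for $N\ge N_k$, and let $\tau_k=\log2/\log N_{k+1}$. For $N_k\le N<N_{k+1}$, the $k$-th term alone gives $\kappa_\infty-\kappa_N\ge2^{-k-5}\ge a_N$. This proves (ii).
\end{proof}

\begin{remark}
For $\lambda<0$, the mean-field system in Theorem \ref{Th-periodic}(i) is not stabilizable, although each finite population can be stabilized at any rate by a bounded periodic feedback. The reason is that a fraction $1/N$ of the noise variance moves from the fluctuations to the empirical mean, where it can be removed. Theorem \ref{Th-N} shows that with constant coefficients this transfer raises a finite critical weight by at most $O(1/N)$.
\end{remark}

\end{document}
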